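\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\thetab}{\bm{\theta}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\kb}{\mathbf{k}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\qmin}{q_{\min}}

\title{Margin and Path Length: A Short Proof of the Implicit Bias\\ of Steepest Descent in Homogeneous Neural Networks}
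\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Tsilivis, Gronich, Kempe and Vardi: once steepest flow has brought the exponential loss of a homogeneous network below one, each of its limit directions is the direction of a KKT point of the margin-maximization problem. The assumptions are unchanged, so the norm is arbitrary, the network may be non-smooth, and the direction need not converge. We show that (a) the logarithm of the inverse loss is asymptotic to a constant times a power of the path length, and (b) this forces equality in a one-line inequality whose equality case gives both KKT conditions.
\end{abstract}

\section{Introduction}

When many networks fit the training data, the optimizer decides which of them is returned. For homogeneous networks trained by gradient flow, \citet{LyLi20} described this \emph{implicit bias}: every limit direction of the parameters is, up to scale, a Karush-Kuhn-Tucker (\emph{KKT}) point of the Euclidean margin-maximization problem. \citet{TGKV} extended the description to steepest flow with respect to any norm, which covers the continuous-time forms of coordinate, sign and spectral descent.

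Both proofs build the KKT multipliers out of the trajectory. They select times at which the gradient is almost aligned with the parameters, define multipliers at those times, and estimate the errors in stationarity and in complementary slackness separately. They finish with a constraint qualification and a limit theorem for approximate KKT points. For linear models much less is needed. There, the logarithm of the inverse loss grows by at least the optimal margin per unit of distance travelled, and the norm grows by at most that distance.

In this work we show that the linear argument also proves the theorem for networks. We replace the optimal margin by the optimal margin $G(\thetab)$ of the network linearized at $\thetab$. This is no longer a constant, but it is homogeneous and lower semicontinuous, and that is enough.

\textbf{Our contributions.} We reprove the main theorem of \citet[Theorem~3.4]{TGKV} at full strength (Theorem~\ref{thm:main}), using only textbook properties of Clarke's subdifferential. We first show that $\log(1/\cL)$ is asymptotic to $c\,s^L$, where $\cL$ is the loss, $s$ is the path length and $L$ is the degree of homogeneity (Proposition~\ref{prop:growth}). Comparing this at lengths $s$ and $(1+\delta)s$ bounds $G$ at a limit point, and the bound is the KKT condition written as a scalar inequality (Lemma~\ref{lem:kkt}). We never take a limit of subgradients or of multipliers, and we need no alignment estimate, approximate KKT point or constraint qualification. Section~\ref{sec:theory} contains the whole proof.

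\subsection{Related Work}

Margin maximization by steepest descent in linear models is due to \citet{Gun+18}, building on the analysis of boosting by \citet{Tel13}; see also \citet{Nac+19}. We borrow two ideas from these works: the lower bound on the gradient through the dual form of the margin, and the upper bound on the norm through the path length.

For homogeneous networks, the closest works are \citet{LyLi20} and \citet{TGKV}. (The conference version of the latter, \citet{TVK25}, reached KKT points only when the squared norm is smooth.) From them we keep the use of Euler's identity to obtain a monotone ratio, and the idea of examining a stretch of the trajectory too short to change the direction much. \citet{LyLi20} also observed, for smooth networks, that a limit direction is a max-margin solution for its own linearization. We prove a scalar form of that statement first and deduce the KKT conditions from it. The comparison of $s$ with $(1+\delta)s$ is the classical way to differentiate an asymptotic formula, as in the monotone density theorem \citep[Section~1.7]{BGT87}.

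Several later papers prove theorems of the same kind. \citet{GrVa26a} reprove the result for normalized steepest flow, through a criterion based on alignment along a subsequence. They also compare the norm with the integrated speed in order to treat momentum methods, assuming directional convergence. \citet{JaMo26} adapt the approximate-KKT argument to mirror flow. \citet{ScSc25} treat stochastic subgradient descent on semialgebraic networks in the Euclidean geometry, by applying stochastic approximation theory to the convex hull of the subgradients of the \emph{active} examples. \citet{GrVa26b} derive weighted Euclidean KKT conditions for Adam from time averages of gradients and upper semicontinuity of the subdifferential, and \citet{KYV26} study convex combinations of the dominant margin gradients in state space models. In these last three works the inactive examples must be shown to be negligible. We avoid that step by taking the convex hull over \emph{all} examples.

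\section{Background}

\paragraph{Learning Setup.} Fix examples $(\x_i,y_i)\in\R^d\times\{\pm1\}$, $i\in[m]$, and a real-valued network $f(\x;\thetab)$ with parameters $\thetab\in\R^p$. Write
\[
q_i(\thetab)=y_if(\x_i;\thetab),\qquad \qmin(\thetab)=\min_{i\in[m]}q_i(\thetab),\qquad \cL(\thetab)=\sum_{i=1}^m e^{-q_i(\thetab)}.
\]
For a locally Lipschitz $F$, Clarke's subdifferential $\partial F(\thetab)$ is the convex hull of all limits of $\nabla F(\thetab_k)$ along points of differentiability $\thetab_k\to\thetab$. An \emph{arc} is a map $[0,\infty)\to\R^p$ that is absolutely continuous on compact intervals.

\paragraph{Algorithms.} Let $\norm{\cdot}$ be any norm on $\R^p$, with dual norm $\norm{\gb}_\star=\max_{\norm{\ub}\le1}\ip{\gb}{\ub}$. A \emph{steepest flow} is an arc $\thetab_t$ such that, for almost every $t$, there is a $\gb_t\in\partial\cL(\thetab_t)$ for which the velocity $\dot\thetab_t$ minimizes $\ip{\gb_t}{\ub}$ over $\norm{\ub}\le\norm{\gb_t}_\star$. By the definition of the dual norm, this means
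\begin{equation}\label{eq:flow}
\norm{\dot\thetab_t}=\norm{\gb_t}_\star\qquad\text{and}\qquad \ip{-\gb_t}{\dot\thetab_t}=\norm{\gb_t}_\star\norm{\dot\thetab_t}.
\end{equation}

\paragraph{Assumptions \& Technical Points.} We work under the three assumptions of \citet{TGKV}.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} Each $f(\x_i;\cdot)$, equivalently each $q_i$, is locally Lipschitz and admits a chain rule: along any arc $\thetab_t$, for almost every $t$, we have $\frac{d}{dt}q_i(\thetab_t)=\ip{\hb}{\dot\thetab_t}$ for all $\hb\in\partial q_i(\thetab_t)$.
\item\label{A2} There is an $L>0$ with $f(\x;\alpha\thetab)=\alpha^Lf(\x;\thetab)$ for all $\alpha>0$. In particular, $\qmin(\mathbf 0)=0$.
\item\label{A3} The flow satisfies $\cL(\thetab_{t_0})<1$ at some time $t_0$.
\end{enumerate}
We use the following standard facts about locally Lipschitz functions on $\R^p$ \citep[Sections~2.1--2.3]{Cla90}.
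\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} $\partial F(\thetab)$ is nonempty, convex and compact, and $\partial(-F)=-\partial F$. For convex $F$ it is the subdifferential of convex analysis.
\item\label{C2} For every $\zb$ and $\epsilon>0$, if $\thetab$ is close enough to $\zb$, then each element of $\partial F(\thetab)$ is within $\epsilon$ of $\partial F(\zb)$.
\item\label{C3} If $\phi:\R^m\to\R$ is $C^1$ and $\mathbf q=(q_1,\dots,q_m)$, then $\partial(\phi\circ\mathbf q)(\thetab)\subseteq\sum_i\frac{\partial\phi}{\partial q_i}(\mathbf q(\thetab))\,\partial q_i(\thetab)$.
\end{enumerate}
We also use Euler's identities: for $\alpha>0$ and $\hb\in\partial q_i(\thetab)$,
\begin{equation}\label{eq:euler}
\partial q_i(\alpha\thetab)=\alpha^{L-1}\partial q_i(\thetab)\qquad\text{and}\qquad\ip{\hb}{\thetab}=Lq_i(\thetab).
\end{equation}
For gradients they follow by differentiating \ref{A2} in $\thetab$ and in $\alpha$, and they are preserved by limits and convex combinations \citep[Theorem~B.2]{LyLi20}.

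\section{Theory}\label{sec:theory}

The proof follows the scalar function
\[
G(\thetab)=\min\Bigl\{\Bigl\lVert\sum_{i=1}^m w_i\hb_i\Bigr\rVert_\star:\ w_i\ge0,\ \sum_{i=1}^m w_i=1,\ \hb_i\in\partial q_i(\thetab)\Bigr\}.
\]
The minimum is attained, by \ref{C1}. By the minimax theorem, $G(\thetab)$ is the best margin that a linear predictor of norm at most one achieves on the subgradients at $\thetab$. We will not need this interpretation, only the following three properties.

\begin{lemma}\label{lem:G}
The function $G$ is lower semicontinuous, $G(\alpha\thetab)=\alpha^{L-1}G(\thetab)$ for $\alpha>0$, and
\begin{equation}\label{eq:weak}
L\qmin(\thetab)\le\norm{\thetab}\,G(\thetab).
\end{equation}
\end{lemma}
\begin{proof}
Moving each $\hb_i$ by at most $\epsilon$ in the dual norm moves $\sum_iw_i\hb_i$ by at most $\epsilon$. So \ref{C2} gives $G(\thetab)\ge G(\zb)-\epsilon$ for $\thetab$ near $\zb$. Homogeneity follows from the first identity in \eqref{eq:euler}. If $\vb=\sum_iw_i\hb_i$ attains $G(\thetab)$, the second identity gives
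\begin{equation}\label{eq:chain}
L\qmin(\thetab)\ \le\ L\sum_iw_iq_i(\thetab)\ =\ \ip{\vb}{\thetab}\ \le\ \norm{\thetab}\,\norm{\vb}_\star,
\end{equation}
which is \eqref{eq:weak}.
\end{proof}

\subsection{A Path-Length Margin Increases}

Fix a steepest flow satisfying \ref{A1}--\ref{A3}. For $t\ge t_0$, define the locally absolutely continuous functions
\[
Q_t=\log\frac1{\cL(\thetab_t)}\qquad\text{and}\qquad s_t=\norm{\thetab_{t_0}}+\int_{t_0}^t\norm{\dot\thetab_\tau}\,d\tau .
\]
Since $\cL\ge e^{-\qmin}$, and by the triangle inequality,
\begin{equation}\label{eq:basic}
Q_t\le\qmin(\thetab_t)\qquad\text{and}\qquad\norm{\thetab_t}\le s_t.
\end{equation}
By \ref{A3} we have $Q_{t_0}>0$, so $\thetab_{t_0}\ne\mathbf 0$ and $s_t>0$. Earlier proofs follow the soft margin $Q_t/\norm{\thetab_t}^L$. We divide by $s_t^L$ instead.

\begin{proposition}[Path-length margin increases]\label{prop:growth}
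For almost every $t\ge t_0$,
\begin{equation}\label{eq:ascent}
\dot Q_t\ge G(\thetab_t)\,\dot s_t .
\end{equation}
Moreover, $Q_t/s_t^L$ is non-decreasing with a limit $c\in(0,\infty)$, and $s_t\to\infty$.
\end{proposition}
\begin{proof}
By \ref{C3}, $-\gb_t/\cL(\thetab_t)=\sum_iw_i\hb_i$ for some $\hb_i\in\partial q_i(\thetab_t)$, where the weights $w_i=e^{-q_i(\thetab_t)}/\cL(\thetab_t)$ sum to one. Hence $\dot s_t=\norm{\gb_t}_\star\ge\cL(\thetab_t)G(\thetab_t)$. By \ref{A1} and \eqref{eq:flow},
\[
\dot Q_t=\sum_iw_i\ip{\hb_i}{\dot\thetab_t}=\frac{\ip{-\gb_t}{\dot\thetab_t}}{\cL(\thetab_t)}=\frac{\norm{\gb_t}_\star}{\cL(\thetab_t)}\,\dot s_t\ge G(\thetab_t)\,\dot s_t .
\]
By \eqref{eq:weak} and \eqref{eq:basic}, $G(\thetab_t)\ge LQ_t/s_t$. So $s_t\dot Q_t\ge LQ_t\dot s_t$, which says that $Q_t/s_t^L$ is non-decreasing. This ratio is positive at $t_0$. It is bounded, because it is at most $\qmin(\thetab_t/s_t)$ and $\thetab_t/s_t$ lies in the unit ball.

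Finally, $\dot s_t\ge\cL(\thetab_t)G(\thetab_t)\ge\cL(\thetab_t)LQ_{t_0}/s_t$. If $s_t$ were bounded, then $\thetab_t$ would be bounded too, and the right side would stay above a positive constant. This is a contradiction, so $s_t\to\infty$.
\end{proof}

\subsection{Limit Directions Are KKT Points of the Max-Margin Problem}

The margin-maximization problem associated with the norm is
\begin{equation}\label{eq:MM}\tag{MM}
\min_{\thetab\in\R^p}\ \tfrac12\norm{\thetab}^2\qquad\text{s.t.}\qquad q_i(\thetab)\ge1\quad\text{for all }i\in[m].
\end{equation}

\begin{definition}[KKT point]
A feasible $\thetab$ is a \emph{KKT point} of \eqref{eq:MM} if there are $\lambda_i\ge0$ and $\hb_i\in\partial q_i(\thetab)$ such that
\begin{enumerate}
\item (stationarity) $\sum_i\lambda_i\hb_i\in\partial\frac12\norm{\thetab}^2$;
\item (complementary slackness) $\lambda_i(q_i(\thetab)-1)=0$ for all $i\in[m]$.
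\end{enumerate}
\end{definition}

Each condition is the equality case of one of the two inequalities in \eqref{eq:chain}.

\begin{lemma}\label{lem:kkt}
If $\qmin(\thetab)>0$ and $\norm{\thetab}\,G(\thetab)\le L\qmin(\thetab)$, then $\thetab/\qmin(\thetab)^{1/L}$ is a KKT point of \eqref{eq:MM}.
\end{lemma}
\begin{proof}
The hypotheses are invariant under positive scaling, so assume $\qmin(\thetab)=1$. Then $\thetab$ is feasible, and every term of \eqref{eq:chain} equals $L$. With $w_i$, $\hb_i$ and $\vb$ as in \eqref{eq:chain}, put $\lambda_i=\norm{\thetab}^2w_i/L$ and $\kb=\sum_i\lambda_i\hb_i=\norm{\thetab}^2\vb/L$.

Equality on the left of \eqref{eq:chain} gives $w_i(q_i(\thetab)-1)=0$ for each $i$, which is complementary slackness. Equality on the right gives $\ip{\kb}{\thetab}=\norm{\thetab}^2$ and $\norm{\kb}_\star=\norm{\thetab}$. Thus for every $\ub\in\R^p$,
\[
\ip{\kb}{\ub-\thetab}\le\norm{\thetab}\norm{\ub}-\norm{\thetab}^2\le\tfrac12\norm{\ub}^2-\tfrac12\norm{\thetab}^2,
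\]
which is stationarity.
\end{proof}

We can now prove the main result.

\begin{theorem}[\citealp{TGKV}]\label{thm:main}
Let $\thetab_t$ be a steepest flow on $\cL$ with respect to any norm $\norm{\cdot}$, and assume \ref{A1}--\ref{A3}. If $\bar\thetab$ is a limit point of $\thetab_t/\norm{\thetab_t}$ as $t\to\infty$, then a positive multiple of $\bar\thetab$ is a KKT point of \eqref{eq:MM}.
\end{theorem}
\begin{proof}
Take $t_n\to\infty$ with $\thetab_{t_n}/\norm{\thetab_{t_n}}\to\bar\thetab$, and write $r_n=s_{t_n}$. After passing to a subsequence, $\thetab_{t_n}/r_n$ converges to a point $\zb$ of the unit ball. By \eqref{eq:basic} and Proposition~\ref{prop:growth}, $\qmin(\zb)\ge\lim_nQ_{t_n}/r_n^L=c>0$. In particular $\zb\neq\mathbf 0$, and $\bar\thetab=\zb/\norm{\zb}$.

Fix $a<G(\zb)$. By lower semicontinuity, for every sufficiently small $\delta>0$ we have $G\ge a$ on the closed ball $B$ of radius $2\delta$ around $\zb$. Since $s_t$ is continuous and tends to infinity, there is a $t_n'>t_n$ with $s_{t_n'}=(1+\delta)r_n$. On $[t_n,t_n']$ we have $\norm{\thetab_t-\thetab_{t_n}}\le\delta r_n$. So for large $n$, throughout this interval, $\thetab_t/r_n\in B$ and hence $G(\thetab_t)\ge a\,r_n^{L-1}$. Integrating \eqref{eq:ascent} gives
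\[
Q_{t_n'}-Q_{t_n}\ \ge\ a\,r_n^{L-1}\cdot\delta r_n .
\]
Divide by $r_n^L$ and let $n\to\infty$. Since $Q_t/s_t^L\to c$, we obtain
\[
c\,(1+\delta)^L-c\ \ge\ a\delta .
\]
Dividing by $\delta$ and letting $\delta\to0$ gives $a\le Lc$. As $a<G(\zb)$ was arbitrary,
\begin{equation}\label{eq:squeeze}
\norm{\zb}\,G(\zb)\ \le\ G(\zb)\ \le\ Lc\ \le\ L\qmin(\zb),
\end{equation}
and Lemma~\ref{lem:kkt} applies to $\zb$.
\end{proof}

\begin{remark}
The other late-phase statements of \citet{TGKV} come out as consequences. First, $Q_t\sim c\,s_t^L\to\infty$, so $\cL(\thetab_t)\to0$. Second, the proof gives \eqref{eq:squeeze} at every limit point $\zb$ of $\thetab_t/s_t$, and \eqref{eq:weak} turns it into a chain of equalities. Hence $\norm{\zb}=1$ and $\qmin(\zb)=c$. It follows that $\norm{\thetab_t}/s_t\to1$, and that the hard margin $\qmin(\thetab_t)/\norm{\thetab_t}^L$ and the soft margin $Q_t/\norm{\thetab_t}^L$ both tend to $c$. Third, the soft margin is non-decreasing, because \eqref{eq:weak}, \eqref{eq:basic} and \eqref{eq:ascent} give $\dot Q_t/Q_t\ge L\norm{\dot\thetab_t}/\norm{\thetab_t}\ge L\frac{d}{dt}\log\norm{\thetab_t}$.
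\end{remark}

\paragraph{Comparison to the earlier proof.} The argument above dispenses with three parts of the proof in \citet[Appendix~A]{TGKV}.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Selecting aligned times.} That proof reduces the flow to minimum-norm subgradients, differentiates the norm and the normalized iterates, and constructs by induction a sequence of times at which the alignment tends to one. Here a single integration of \eqref{eq:ascent} suffices, and the norm is not differentiated along the flow.
\item \textbf{Estimating the KKT errors.} That proof extracts convergent subsequences of the normalized gradient and of the subgradients of each example, bounds the multipliers, and uses the exponential tail to control complementary slackness. Here the multipliers are chosen once, at the limit point. Because $G$ allows weight on every example, \eqref{eq:ascent} has no error term, and equality in \eqref{eq:chain} makes the inactive weights vanish.
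\item \textbf{Passing from approximate to exact KKT points.} That proof verifies the Mangasarian-Fromovitz condition and invokes a limit theorem based on \citet{Dut+13}. Lemma~\ref{lem:kkt} produces an exact KKT point directly.
\end{enumerate}

\section{Conclusion}

The KKT theorem for steepest flow rests on two inequalities for the margin of the linearized network: $L\qmin\le\norm{\thetab}G$, which holds at every point, and $\dot Q\ge G\dot s$, which holds along the flow. On a path of infinite length, the second forces the first to be tight at every limit direction. The form of the loss plays a small role, and Appendix~\ref{app:loss} carries the proof over to the logistic and cross-entropy losses. Like the theorem itself, the argument concerns limit points only. It does not show that the direction converges, which \citet{JiTe20} proved for gradient flow on definable networks.

\begin{thebibliography}{99}

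\bibitem[Bingham et~al.(1987)]{BGT87}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels (1987).
\emph{Regular Variation}. Cambridge University Press.

\bibitem[Clarke(1990)]{Cla90}
F.~H. Clarke (1990).
\emph{Optimization and Nonsmooth Analysis}. SIAM.

\bibitem[Dutta et~al.(2013)]{Dut+13}
J.~Dutta, K.~Deb, R.~Tulshyan, and R.~Arora (2013).
Approximate KKT points and a proximity measure for termination.
\emph{Journal of Global Optimization}, 56:1463--1499.

\bibitem[Gronich and Vardi(2026a)]{GrVa26a}
E.~Gronich and G.~Vardi (2026a).
The implicit bias of Adam and Muon on smooth homogeneous neural networks.
In \emph{ICML}. arXiv:2602.16340.

\bibitem[Gronich and Vardi(2026b)]{GrVa26b}
E.~Gronich and G.~Vardi (2026b).
Watch your step: Adam's margin maximization bias depends on the learning rate schedule.
arXiv:2611.01929.

\bibitem[Gunasekar et~al.(2018)]{Gun+18}
S.~Gunasekar, J.~Lee, D.~Soudry, and N.~Srebro (2018).
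Characterizing implicit bias in terms of optimization geometry.
In \emph{ICML}. arXiv:1802.08246.

\bibitem[Jacobs and Mont\'ufar(2026)]{JaMo26}
T.~Jacobs and G.~Mont\'ufar (2026).
Implicit bias of mirror flow in homogeneous neural networks: Sparse and dense feature learning.
arXiv:2605.19458.

\bibitem[Ji and Telgarsky(2020)]{JiTe20}
Z.~Ji and M.~Telgarsky (2020).
Directional convergence and alignment in deep learning.
In \emph{NeurIPS}.

\bibitem[Katzhendler et~al.(2026)]{KYV26}
G.~Katzhendler, G.~Yehudai, and G.~Vardi (2026).
Implicit bias in state space models and linear autoregressive training.
arXiv:2611.10237.

\bibitem[Lyu and Li(2020)]{LyLi20}
K.~Lyu and J.~Li (2020).
Gradient descent maximizes the margin of homogeneous neural networks.
In \emph{ICLR}. arXiv:1906.05890.

\bibitem[Nacson et~al.(2019)]{Nac+19}
M.~S. Nacson, J.~D. Lee, S.~Gunasekar, P.~H.~P. Savarese, N.~Srebro, and D.~Soudry (2019).
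Convergence of gradient descent on separable data.
In \emph{AISTATS}. arXiv:1803.01905.

\bibitem[Schechtman and Schreuder(2025)]{ScSc25}
S.~Schechtman and N.~Schreuder (2025).
The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks.
arXiv:2502.05668.

\bibitem[Telgarsky(2013)]{Tel13}
M.~Telgarsky (2013).
Margins, shrinkage, and boosting.
In \emph{ICML}.

\bibitem[Tsilivis et~al.(2024)]{TGKV}
N.~Tsilivis, E.~Gronich, J.~Kempe, and G.~Vardi (2024).
Flavors of margin: Implicit bias of steepest descent in homogeneous neural networks.
arXiv:2410.22069. First posted in October 2024; we cite the revised version, which postdates the conference version below.

\bibitem[Tsilivis et~al.(2025)]{TVK25}
N.~Tsilivis, G.~Vardi, and J.~Kempe (2025).
Flavors of margin: Implicit bias of steepest descent in homogeneous neural networks.
In \emph{ICLR}.

\end{thebibliography}

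\appendix

\section{Extension to Other Losses}\label{app:loss}

This appendix is not needed for Theorem~\ref{thm:main}. We consider log-concave losses, as do \citet{GrVa26a}, but without their bounds on the derivatives.

\begin{proposition}\label{prop:loss}
Let $\ell=e^{-\Phi}$, where $\Phi:\R\to\R$ is $C^1$ and convex with $\Phi'>0$. Then Theorem~\ref{thm:main} holds for $\cL=\sum_i\ell(q_i)$, with \ref{A3} replaced by $\cL(\thetab_{t_0})<\ell(0)$.
\end{proposition}
\begin{proof}
By \ref{C3}, $-\gb_t=\sum_i|\ell'(q_i)|\,\hb_i$ with $\hb_i\in\partial q_i(\thetab_t)$. So \ref{A1} and \eqref{eq:flow} give $\frac d{dt}\cL(\thetab_t)=-\norm{\gb_t}_\star^2\le0$. Since $\ell$ decreases strictly to $0$, the function $Q_t=\ell^{-1}(\cL(\thetab_t))$ is defined, positive and non-decreasing for $t\ge t_0$. It satisfies \eqref{eq:basic}, because $\ell(q_i)\le\cL$ for each $i$. As $\Phi'$ is non-decreasing,
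\[
\sum_i|\ell'(q_i)|=\sum_i\Phi'(q_i)\,\ell(q_i)\ge\Phi'(Q_t)\,\ell(Q_t)=|\ell'(Q_t)|.
\]
Therefore $\dot s_t=\norm{\gb_t}_\star\ge|\ell'(Q_t)|\,G(\thetab_t)$, and
\[
\dot Q_t=\frac{\norm{\gb_t}_\star}{|\ell'(Q_t)|}\,\dot s_t\ge G(\thetab_t)\,\dot s_t,
\]
which is \eqref{eq:ascent}. The rest of Proposition~\ref{prop:growth} follows as before, with $|\ell'(Q_t)|$ in place of $\cL(\thetab_t)$ in the last step: if $s_t$ were bounded, $Q_t$ would stay in a compact interval, on which $|\ell'|$ has a positive minimum. The proof of Theorem~\ref{thm:main} uses the loss only through \eqref{eq:basic} and Proposition~\ref{prop:growth}.
\end{proof}

The logistic loss $\ell(u)=\log(1+e^{-u})$ is covered, since $\Phi'=(1-e^{-\ell})/\ell$ increases as $\ell$ decreases.

For the cross-entropy loss, index the margins by pairs, $q_{ij}=f_{y_i}(\x_i;\cdot)-f_j(\x_i;\cdot)$ for $j\ne y_i$, and assume \ref{A1} and \ref{A2} for them. Define $\qmin$, $G$ and \eqref{eq:MM} with these margins. Then $\cL=\sum_i\ell(\tilde q_i)$, where $\ell$ is the logistic loss and $\tilde q_i=-\log\sum_{j\ne y_i}e^{-q_{ij}}$. Hence $Q_t\le\tilde q_i\le q_{ij}$. By \ref{C3}, $-\gb_t$ is a non-negative combination of subgradients of the $q_{ij}$, with total weight $\sum_i|\ell'(\tilde q_i)|\ge|\ell'(Q_t)|$. The proof of Proposition~\ref{prop:loss} therefore applies whenever $\cL(\thetab_{t_0})<\log2$.

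\end{document}
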